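# A Tight 1/(1+κ) Guarantee for Learning in Multiproduct Inventory Systems with Censored Demand and Stockout Substitution

Claude

*Autonomous unpublished manuscript*

We study periodic-review lost-sales systems in which divisible products share a warehouse and the demand for each product is an unknown, nonincreasing function of the stock of the others. These functions are i.i.d. over time, each product has positive mean demand, and in expectation extra stock cannibalizes at most $\kappa$ dollars of margin per dollar it gains. No choice model is assumed. We give an algorithm that uses only sales data. Up to $O(1/\sqrt T)$, its average profit over $T$ periods is at least $1/(1+\kappa)$ times the expected margin of any feasible stock vector, less that vector's holding charge. We then prove that the factor is optimal for every $\kappa>0$. With zero holding costs, any policy based on end-of-period sales needs, in the worst case, a horizon exponential in the number of products to improve the factor by a constant. If the demand functions themselves are observed, a polynomial horizon suffices to approach the clairvoyant profit.

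*Key words:* inventory, multi-product, censored demand, stockout substitution, nonparametric algorithms, lower bounds

## 1. Introduction

Shi, Chen and Duenyas (2016) showed that a firm keeping many products in one warehouse can learn its optimal stock levels from sales data. In their model, products interact only through the space they occupy. In a store they also interact through customers, who often buy something else when their first choice is gone. Sales are then no longer truncated samples of a fixed demand, and expected profit need not be concave (Mahajan and van Ryzin 2001).

**Model overview and research issue.** We keep the warehouse, costs and dynamics of Shi et al. (2016), and let each product's demand depend on the stock of the other products. The strength of this dependence is summarized by a *cannibalization ratio* $\kappa$. Their model has $\kappa=0$. Customers with arbitrary preference lists and equally profitable products give $\kappa\le1$. We ask how much of the clairvoyant profit a nonparametric policy can secure within a horizon polynomial in the number $n$ of products.

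**Main results and contributions.** With zero holding costs, the answer under Assumption 1 below is exactly $1/(1+\kappa)$.

1. A gradient algorithm that never estimates substitution attains this factor, with an $O(1/\sqrt T)$ additive error (Theorem 2). At $\kappa=0$ this is the usual $O(\sqrt T)$ regret bound.
2. For every $\kappa,\varepsilon>0$, no policy guarantees the factor $1/(1+\kappa)+\varepsilon$ before $e^{\Omega(n)}$ periods have passed (Theorem 3). The bound needs no complexity assumption. The hard instances consist of customers with preference lists and products with shelf limits.
3. The loss is caused by missing information. If the firm sees the demand functions, for example the customers' lists, it approaches the clairvoyant profit within a polynomial horizon (Theorem 4).

Thus a regret bound of the form $\mathrm{poly}(n)\,T^{1-a}$ with $a>0$, the usual goal in this literature, is impossible for any positive $\kappa$. Moreover, estimating substitution cannot improve the worst-case factor over subexponential horizons.

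Two restrictions should be kept in mind. With positive holding costs, the factor applies to the margin, the holding charge is paid in full, and the algorithm needs a valid value of $\kappa$. We do not claim that this guarantee is the best one for each holding cost vector. Also, the lower bound concerns end-of-period data and does not cover time-stamped transactions.

**Relevant literature.** Three lines of work are closest.

*Nonparametric inventory systems.* Huh and Rusmevichientong (2009) analyzed gradient methods under censoring, and Shi et al. (2016) extended them to a shared warehouse with their algorithm DDM. Later work treats several constraints (Lyu et al. 2024), better dependence on $n$ (Guo et al. 2026), and adversarial demand (Hihat et al. 2023, Ichikawa et al. 2026, Pineci and Xu 2026). These guarantees concern convex losses. For newsvendor losses, they evaluate the benchmark on the demands that the learner faced. Under substitution the benchmark would have faced different demands.

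*Stockout substitution.* Standard models are those of Mahajan and van Ryzin (2001) and Netessine and Rudi (2003). Chen and Chao (2020) learn primary demands and a matrix of substitution probabilities, and Liang et al. (2023) learn a multinomial logit model. When the model is known, approximation algorithms are given by Aouad et al. (2019), Sun et al. (2024), Feldman et al. (2026) and Sun and Udwani (2026). We know of no earlier matching upper and lower bounds for learning inventory levels without a model of substitution.

*Smooth games and oracle lower bounds.* Lemma 2 is a smoothness inequality in the sense of Roughgarden (2015). Its form follows Vetta (2002), whose bound involves the curvature of a submodular function. For monotone submodular maximization with curvature $c$ over a matroid, the factor $1/(1+c)$ can be improved to $1-c/e$ (Sviridenko et al. 2017). Theorem 3 shows that no such improvement exists here. Its proof borrows the idea of a hidden random set from Goemans et al. (2009) and Svitkina and Fleischer (2011). It also uses equal-revenue price tiers, as in Berbeglia and Joret (2020). Our construction must hide the set from every product's sales while keeping the cannibalization ratio at most $\kappa$.

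**General notation.** Vector inequalities, $\vee$, $\wedge$ and $(\cdot)^+$ are componentwise. We write $|\mathbf x|$ for the 1-norm and $\mathbf x(A)=\sum_{i\in A}x^i$. The vector $(a,\mathbf y^{-i})$ is $\mathbf y$ with its $i$th entry replaced by $a$.

## 2. Multi-Product Inventory Systems with Stockout Substitution

There are $n$ products, with price, purchasing cost and holding cost vectors $\mathbf p\ge\mathbf c\ge\mathbf 0$ and $\mathbf h\ge \mathbf 0$. Selling a unit instead of carrying it is worth the *margin* $r^i=p^i-c^i+h^i$, which we assume positive. Let $\bar r=\max_i r^i$. Stock after ordering must lie in
$$\Gamma=\{\mathbf y\in\mathbb R^n_+:|\mathbf y|\le M\}.$$

**Random demand and regularity assumptions.** Demand in period $t$ is a jointly measurable random function $\mathbf D_t:[0,M]^n\to[0,M]^n$. Stock $\mathbf y$ produces sales $\mathbf S_t(\mathbf y)=\mathbf y\wedge\mathbf D_t(\mathbf y)$. We drop $t$ for a generic period.

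**ASSUMPTION 1.**

*(a) The functions $\mathbf D_t$ are i.i.d. across periods.*

*(b) $D^i(\mathbf y)$ does not depend on $y^i$ and is nonincreasing in every other coordinate.*

*(c) Whenever $\mathbf y\le\mathbf y'$,*
$$\mathbb E\big[\mathbf r\cdot(\mathbf S(\mathbf y)-\mathbf S(\mathbf y'))^+\big]\le\kappa\,\mathbb E\big[\mathbf r\cdot(\mathbf S(\mathbf y')-\mathbf S(\mathbf y))^+\big].\tag{1}$$

*(d) $\mathbb E[D^i(M,\dots,M)]\ge l>0$ for every $i$.*

Condition (1) compares the margin lost with the margin gained when stock is added. Products may be arbitrarily dependent within a period.

Two classical models satisfy (b) and (c). In a *list market*, finitely many customers arrive in sequence, each with a quantity and an ordered list of products. A customer goes down her list and takes what is available until her quantity is filled or the list ends. A product may have a *shelf limit* $b^i$, in which case only $y^i\wedge b^i$ units are on offer during the period. Without shelf limits this is the fluid model of Mahajan and van Ryzin (2001).

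In the *spillover model* of Netessine and Rudi (2003),
$$D^i(\mathbf y)=M\wedge\Big(d^i+\sum_{j\ne i}\alpha^{ji}(d^j-y^j)^+\Big),$$
with random primary demands $d^i\ge0$ and fixed $\alpha^{ji}\ge0$.

**LEMMA 1.** *(i) Every list market satisfies Assumption 1(b), and its total unit sales are nondecreasing in $\mathbf y$. Hence every random list market satisfies (1) with $\kappa=\bar r/\min_i r^i$.*

*(ii) The spillover model satisfies Assumption 1(b), and it satisfies (1) with $\kappa=\max_j\sum_{i\ne j}\alpha^{ji}r^i/r^j$.*

**System dynamics and objectives.** The warehouse starts empty, so $\mathbf x_1=\mathbf 0$. In period $t$ the firm raises its stock from $\mathbf x_t$ to some $\mathbf y_t\in\Gamma$ with $\mathbf y_t\ge\mathbf x_t$. It observes $\mathbf S_t(\mathbf y_t)$ and carries over $\mathbf x_{t+1}=\mathbf y_t-\mathbf S_t(\mathbf y_t)$.

Final inventory is salvaged at cost, so net purchases equal total sales. Since $\mathbf y_t$ is independent of $\mathbf D_t$, the total expected profit is $\sum_{t=1}^T\mathbb E[\Pi(\mathbf y_t)]$, where
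$$R(\mathbf y)=\mathbb E[\mathbf r\cdot\mathbf S(\mathbf y)],\qquad \Pi(\mathbf y)=R(\mathbf y)-\mathbf h\cdot\mathbf y .$$
When demand does not depend on stock, maximizing this profit is equivalent to minimizing the cost in Shi et al. (2016).

**Clairvoyant optimal policy.** Knowing the law of $\mathbf D$ reduces the problem to a single period.

**THEOREM 1.** *Under Assumption 1, $\Pi$ is $(1+\kappa)\bar r$-Lipschitz in the 1-norm. Ordering up to a maximizer $\mathbf y^*$ of $\Pi$ over $\Gamma$ in every period is optimal, and earns $\Pi^*=\Pi(\mathbf y^*)$ per period.*

Proofs not given in the main text are in the Electronic Companion.

## 3. A Nonparametric Data-Driven Policy

Like DDM, our algorithm keeps target levels $\hat{\mathbf y}_t$ separate from implemented levels $\mathbf y_t$. It values sales at *deflated margins* $\boldsymbol\phi$.

**Deflated-Margin Algorithm (DMA).**

**Step 0. (Initialization.)** Set $w_1^i=1$ for all $i$, and
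$$\boldsymbol\phi=\frac{\mathbf r}{1+\kappa},\qquad \eta=\frac1{2\bar r}\sqrt{\frac{l\ln(n+1)}{MT}} .$$
For $t=1,\dots,T$, carry out Steps 1–3.

**Step 1. (Setting the target levels.)** Let $\hat y_t^i=Mw_t^i\big/\big(1+\sum_j w_t^j\big)$.

**Step 2. (Ordering.)** Let $\mathbf y_t=\mathbf x_t+\lambda_t(\hat{\mathbf y}_t-\mathbf x_t)^+$, where $\lambda_t$ is the largest number in $[0,1]$ for which $\mathbf y_t\in\Gamma$.

**Step 3. (Updating.)** After observing sales, set
$$G_t^i=\phi^i\,\mathbb 1\{S_t^i(\mathbf y_t)=y_t^i\}-h^i,\qquad w_{t+1}^i=w_t^i\,e^{\eta G_t^i}.$$

### 3.1. Algorithm Overview

DMA moves space toward products that sell out, and the constant 1 in Step 1 stands for empty space. Multiplicative updates driven by sell-outs appear in Agarwal et al. (2010). Taking the gradient at the implemented level follows Ichikawa et al. (2026) and Pineci and Xu (2026). The only adjustment for substitution is the division by $1+\kappa$. In particular, $\mathbf G_t$ contains no cross-product effects and is in general a biased estimate of the gradient of $\Pi$.

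## 4. Performance Analysis of the Algorithm

**THEOREM 2.** *Under Assumption 1, for every $T\ge1$ and $\mathbf u\in\Gamma$, DMA satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E[\Pi(\mathbf y_t)]\ \ge\ \frac{R(\mathbf u)}{1+\kappa}-\mathbf h\cdot\mathbf u-\epsilon_T,\qquad \epsilon_T=5\bar rM\sqrt{\frac{M\ln(n+1)}{lT}} .$$
*If $\mathbf h=\mathbf 0$, the same bound holds with $\boldsymbol\phi=\mathbf r$, so $\kappa$ need not be known.*

When $\mathbf h=\mathbf 0$, filling the warehouse with a highest-margin product shows that $\Pi^*\ge\bar rl$. DMA therefore earns at least $(1/(1+\kappa)-\varepsilon)\Pi^*$ per period once
$$T\ge25\,\varepsilon^{-2}(M/l)^3\ln(n+1).\tag{2}$$

The proof rests on two lemmas. The first compares what $\mathbf u$ really earns with what it would earn against the demands generated by $\mathbf y$.

**LEMMA 2.** *Under Assumption 1(b)–(c), for all $\mathbf u,\mathbf y\in[0,M]^n$,*
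$$R(\mathbf u)\le\mathbb E\big[\mathbf r\cdot(\mathbf u\wedge\mathbf D(\mathbf y))\big]+\kappa R(\mathbf y).$$

The second controls carry-over. It plays the role of the queueing argument in Shi et al. (2016).

**LEMMA 3.** *Let $\hat{\mathbf y}_t\in\Gamma$ be any targets determined by the periods before $t$, and let $\mathbf y_t$ be given by Step 2. Under Assumption 1,*
$$\sum_{t=1}^T\mathbb E|\mathbf y_t-\hat{\mathbf y}_t|\le\frac{2M}{l}\sum_{t=1}^{T-1}\mathbb E\big|(\hat{\mathbf y}_t-\hat{\mathbf y}_{t+1})^+\big| .$$

*Proof of Theorem 2.* For every realization,
$$u^i\wedge D^i(\mathbf y)\le S^i(\mathbf y)+\mathbb 1\{S^i(\mathbf y)=y^i\}(u^i-y^i),\tag{3}$$
because the right side equals $u^i$ if product $i$ sells out and $D^i(\mathbf y)$ otherwise. Apply Lemma 2 conditionally on $\mathbf y_t$, substitute (3), and divide by $1+\kappa$. This gives
$$\frac{R(\mathbf u)}{1+\kappa}-\mathbf h\cdot\mathbf u-\mathbb E[\Pi(\mathbf y_t)]\le\mathbb E[\mathbf G_t\cdot(\mathbf u-\mathbf y_t)].\tag{4}$$
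The sum of the right side over $t$ is $\Delta_1+\Delta_2$, where
$$\Delta_1=\sum_t\mathbb E[\mathbf G_t\cdot(\mathbf u-\hat{\mathbf y}_t)],\qquad \Delta_2=\sum_t\mathbb E[\mathbf G_t\cdot(\hat{\mathbf y}_t-\mathbf y_t)].$$

*Bound on $\Delta_1$.* Exponential weights with $N$ experts and gains in an interval of length $a$ has regret at most $\ln N/\eta+\eta a^2T/8$ on every sequence (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). Here $N=n+1$, the extra expert has gain zero, and $a=2\bar r$. Hence
$$\Delta_1\le M\ln(n+1)/\eta+\eta\bar r^2MT/2.$$

*Bound on $\Delta_2$.* Since $\hat{\mathbf y}_{t+1}\ge e^{-2\eta\bar r}\hat{\mathbf y}_t$, we have $|(\hat{\mathbf y}_t-\hat{\mathbf y}_{t+1})^+|\le2\eta\bar rM$. Lemma 3 then gives $\Delta_2\le4\eta\bar r^2M^2T/l$.

Using $l\le M$ and the value of $\eta$,
$$\sum_{t=1}^T\mathbb E[\mathbf G_t\cdot(\mathbf u-\mathbf y_t)]\le\frac{M\ln(n+1)}\eta+\frac{9\eta\bar r^2M^2T}{2l}\le T\epsilon_T.\tag{5}$$
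This proves the first claim. Inequality (5) holds for any $\mathbf 0\le\boldsymbol\phi\le\mathbf r$. If $\mathbf h=\mathbf 0$ and $\boldsymbol\phi=\mathbf r$, then (4) holds with its right side divided by $1+\kappa$, which proves the second claim. **Q.E.D.**

## 5. A Matching Lower Bound

**THEOREM 3.** *For every $\kappa>0$ and $\varepsilon>0$ there is a constant $C$ such that the following holds for infinitely many $n$. There are $M\le n$, $l\ge1/C$, margins in $[1,C]$, and a finite family of random list markets with shelf limits, all satisfying Assumption 1 with these parameters. With $\mathbf h=\mathbf c=\mathbf 0$, for every $T\le e^{n/C}$ and every randomized policy, some market in the family has*
$$\frac1T\sum_{t=1}^T\mathbb E[\Pi(\mathbf y_t)]\le\Big(\frac1{1+\kappa}+\varepsilon\Big)\Pi^* .$$
*This remains true if the policy may discard stock for free and observes the vector $\mathbf D_t(\mathbf y_t)$ as well as sales.*

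These instances have $M/l=O(n)$, so the horizon (2) is polynomial in $n$.

### 5.1. Construction

Fix a small $\delta\in(0,\kappa)$ such that $1/\delta\ge2$ is an integer. Products lie in tiers $0,1,\dots,K$ with margins $1=r_0=r_1\le\dots\le r_K$. Each period has a random type $J\in\{0,\dots,K\}$, the highest tier to which its customers will substitute. Write $\mu=\sum_{j\ge1}r_j\mathbb P(J=j)$.

- If $\kappa\le1$, take $K=1$ and $\mathbb P(J=1)=\kappa$. Then $\mu=\kappa$.
- If $\kappa>1$, choose $\gamma\in(1,\kappa]$ and take $r_j=\gamma^{j-1}$ and $\mathbb P(J\ge j)=1/r_j$ for $1\le j\le K$. Then $\mu=1+(K-1)(1-1/\gamma)$. Let $K$ be the largest integer for which $\gamma\mu\le\kappa$. Maximality gives $\mu>\kappa/\gamma-(1-1/\gamma)$, so we may fix $\gamma$ close enough to 1 that $\mu\ge\kappa-\delta$.

In both cases,
$$r_j\mathbb P(J\ge j)\le1\quad(1\le j\le K),\qquad \kappa-\delta\le\mu\le\kappa,\tag{6}$$
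$$\sum_{j>k}r_j\mathbb P(J=j)\le\kappa\, r_k\mathbb P(J>k)\quad(1\le k<K).\tag{7}$$
Inequality (7) is vacuous when $K=1$. Otherwise its left side is at most $\mu$ and its right side equals $\kappa/\gamma$.

**Products.** Let $m$ be a large integer. A *block* is a group of $4/\delta$ products, each with shelf limit 1. Tier 0 has $Km/\delta$ blocks, and each of the tiers $1,\dots,K-1$ has $m$ blocks. Tier $K$ is a single product with no shelf limit. Number the products by increasing tier, and set
$$M=Km(1+1/\delta),\qquad l=\frac{\delta m}{n\,r_K}.$$
Then $M\le n$ and $n=\Theta(m)$, and $l$ is bounded below by a positive constant.

**Customers.** Let $A$ contain one product from each block. In each period, draw $J$ and, independently, an *active set* $H$ that contains each tier-0 product independently with probability $\delta/K$. Let $L$ list $H$ and then all of tiers $1,\dots,J$, in numerical order. In *market $A$* the arrivals are, in order:

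1. A customer with quantity $(1-\delta)m$, whose list is $L$ without the products of $A$ in tiers below $J$.
2. A customer with quantity $\delta m$ and list $L$.
3. For each product $i$, a customer who lists only $i$, with quantity 1 if $i\in H$ and $l$ otherwise.

The *reference market* is defined in the same way with $A=\emptyset$. We write $R_A$ and $R_\emptyset$ for the expected margins.

Stocking $A$ lets the firm sell its low tiers without intercepting the first customer. The second customer buys up what the first one skipped. Unless the firm has already concentrated its stock on $A$, this erases every trace of $A$ from the sales data.

### 5.2. Proof of Theorem 3

**LEMMA 4.** *Every market $A$ satisfies Assumption 1.*

**LEMMA 5.** *If $m\ge2/\delta^2$, then*
$$\max_\Gamma R_\emptyset\le(1+3\delta)m,\qquad \max_\Gamma R_A\ge\big(1+(1-\delta)(\kappa-\delta)\big)m.$$

**LEMMA 6.** *Fix $\mathbf y\in[0,M]^n$, $H$ and $J$. Form $A$ by choosing one product from each block, uniformly and independently. With probability at least $1-e^{-\delta m/2}$, market $A$ and the reference market have the same sales vector at $\mathbf y$.*

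*Proof of Theorem 3.* Draw $A$ as in Lemma 6. Run the policy in market $A$ and in the reference market, with the same pairs $(H_t,J_t)$ and the same internal randomness. The reference run is independent of $A$, and we condition on it.

The feedback in period $t$ is determined by the numbers $D^i_t(\mathbf y_t)=S_t^i(M,\mathbf y_t^{-i})$. Apply Lemma 6 to the $nT$ vectors $(M,\mathbf y_t^{-i})$ of the reference run. By induction on $t$, the two runs coincide except with probability at most $nTe^{-\delta m/2}$.

Profit in any period lies in $[0,r_KM]$. By Lemma 5, the policy's expected per-period profit, averaged over $A$, is at most
$$(1+3\delta)m+r_KMnTe^{-\delta m/2}.$$
For $T\le e^{\delta m/4}$ and large $m$, this is at most $(1+4\delta)m$. For some $A$, the ratio of the policy's profit to $\Pi^*$ is therefore at most
$$\frac{1+4\delta}{1+(1-\delta)(\kappa-\delta)},$$
which is below $1/(1+\kappa)+\varepsilon$ for small $\delta$. Since $n=\Theta(m)$, a suitable $C$ exists. The argument never used $\mathbf y_t\ge\mathbf x_t$, so it allows free disposal. **Q.E.D.**

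### 5.3. Comparison with Fully Observed Demand Functions

**THEOREM 4.** *Under Assumption 1, suppose the firm observes the whole function $\mathbf D_t$ after period $t$. Then there is a policy, not necessarily computationally efficient, and an absolute constant $C_0$ with*
$$\Pi^*-\frac1T\sum_{t=1}^T\mathbb E[\Pi(\mathbf y_t)]\le C_0\,\bar rM\left(\sqrt{\frac{n\ln(nT+1)}T}+\frac{(1+\kappa)M\ln(2T)}{lT}\right).$$

By Theorem 3, it is not enough to learn how much more of each product could have been sold, one product at a time. By Theorem 4, it is enough to learn what the customers would have bought under other stock vectors.

## 6. Extensions

**Product sizes and changing demand.** A constraint $\sum_iv^iy^i\le M$ reduces to $\Gamma$ by measuring each product in units of space. Condition (1) is stated in money and is unaffected. If the $\mathbf D_t$ are independent but not identically distributed, and each satisfies Assumption 1(b)–(d), the proof of Theorem 2 applies unchanged with $R(\mathbf u)$ replaced by its time average.

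**Widely spread margins.** The ratio $\kappa$ can be large simply because margins differ. A bound on substitution in physical units then gives a second guarantee, which we do not claim is tight.

**THEOREM 5.** *Suppose Assumption 1(a), (b) and (d) hold and $1\le r^i\le\rho$. Suppose also that (1) holds with $\mathbf r$ replaced by the all-ones vector and $\kappa$ by some $\sigma>0$. Then DMA with a suitable random $\boldsymbol\phi$, stocking only products with $\phi^i>0$, satisfies the bound of Theorem 2 with $1+\kappa$ replaced by*
$$\Lambda=\min_{k\in\{0,1,2,\dots\}}\Big\{1+k+\sigma\rho\Big(\frac\sigma{1+\sigma}\Big)^k\Big\}.$$

**Markets without shelf limits.** We do not know whether Theorem 3 holds for list markets without shelf limits. For equal margins, where Theorem 2 gives the factor $1/2$, these markets have a matching computational barrier even when the demand law is known.

**THEOREM 6.** *Let $\varepsilon>0$, and suppose $\mathrm{NP}\not\subseteq\bigcap_{a>0}\mathrm{DTIME}(2^{N^a})$. Consider explicitly given finite distributions over list markets with no shelf limits, unit margins and $\mathbf h=\mathbf 0$. No deterministic polynomial-time algorithm always returns $\mathbf y\in\Gamma$ with $\Pi(\mathbf y)\ge(1/2+\varepsilon)\Pi^*$.*

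# Electronic Companion

## EC.1. The Model – Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* (i) A customer with quantity $q$ who faces shelf stock $\mathbf z$ *requests* $(q-\mathbf z(B))^+$ units of a listed product $i$, where $B$ is the set of products she lists before $i$. Her requests are nonincreasing in $\mathbf z$, so the stock she leaves is nondecreasing in $\mathbf z$. Her total purchase, which is the minimum of $q$ and the stock on her list, is also nondecreasing in $\mathbf z$.

By induction, the stock faced by each customer is nondecreasing in $\mathbf y$. Hence total unit sales are nondecreasing in $\mathbf y$, and the total request $Q^i(\mathbf y)$ for product $i$ is nonincreasing. Moreover $S^i(\mathbf y)=y^i\wedge b^i\wedge Q^i(\mathbf y)$, with $b^i=\infty$ if there is no shelf limit.

Define $D^i(\mathbf y)=S^i(M,\mathbf y^{-i})$, which satisfies Assumption 1(b). We check that $S^i(\mathbf y)=y^i\wedge D^i(\mathbf y)$ by comparing the runs from $\mathbf y$ and from $(M,\mathbf y^{-i})$. If $y^i\ge b^i$, they are identical. Otherwise they make the same purchases until a request for $i$ exceeds what remains in the first run. If that never happens, then $S^i(\mathbf y)=D^i(\mathbf y)\le y^i$. If it does, then $S^i(\mathbf y)=y^i\le D^i(\mathbf y)$.

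Finally, monotone total sales means that units lost never exceed units gained when stock is added. This gives the stated $\kappa$.

(ii) Assumption 1(b) is immediate. For $\mathbf y\le\mathbf y'$, put $\Delta^j=(d^j\wedge y'^j)-(d^j\wedge y^j)$. Product $i$ loses at most $\sum_{j\ne i}\alpha^{ji}\Delta^j$ units. If $\Delta^j>0$, then $S^j(\mathbf y)=y^j$ and $S^j(\mathbf y')\ge d^j\wedge y'^j$, so product $j$ gains at least $\Delta^j$ units. Weighting by margins gives (1). **Q.E.D.**

*Proof of Theorem 1.* Raise one coordinate by $\Delta$. By Assumption 1(b), only that product can gain sales, and its gain is worth at most $\bar r\Delta$. By (1), the expected loss on the other products is at most $\kappa\bar r\Delta$. The holding charge rises by at most $\bar r\Delta$. This proves the Lipschitz bound, so $\mathbf y^*$ exists. No policy earns more than $T\Pi^*$ in expectation. Ordering up to $\mathbf y^*$ is always feasible from an empty start and attains this value. **Q.E.D.**

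## EC.2. The Upper Bound – Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Let $\mathbf w=\mathbf u\vee\mathbf y$ and $I=\{i:y^i>u^i\}$. Assumption 1(b) gives
$$S^i(\mathbf w)\le S^i(\mathbf u)\ \text{ and }\ S^i(\mathbf w)\le u^i\wedge D^i(\mathbf y)\quad(i\notin I),\qquad S^i(\mathbf w)\le S^i(\mathbf y)\quad(i\in I).\tag{EC.1}$$

**Case 1: $\kappa\ge1$.** Write $\mathbf S(\mathbf u)=\mathbf S(\mathbf u)\wedge\mathbf S(\mathbf w)+(\mathbf S(\mathbf u)-\mathbf S(\mathbf w))^+$ and apply (1) to $\mathbf u\le\mathbf w$:
$$R(\mathbf u)\le\sum_ir^i\,\mathbb E\Big[S^i(\mathbf u)\wedge S^i(\mathbf w)+\kappa\big(S^i(\mathbf w)-S^i(\mathbf u)\big)^+\Big].$$
For $i\notin I$, the bracket equals $S^i(\mathbf w)\le u^i\wedge D^i(\mathbf y)$. For $i\in I$, it is at most $\kappa S^i(\mathbf w)\le\kappa S^i(\mathbf y)$. Summing proves the claim.

**Case 2: $\kappa<1$.** Move from $\mathbf u$ to $\mathbf w$ by raising the coordinates in $I$ one at a time. Consider the step that raises coordinate $i$, starting from some $\mathbf v\le\mathbf w$. Only product $i$ gains sales, and it gains
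$$\big(y^i\wedge D^i(\mathbf v)\big)-\big(u^i\wedge D^i(\mathbf v)\big)=\big((y^i\wedge D^i(\mathbf v))-u^i\big)^+\ge\big(S^i(\mathbf w)-u^i\big)^+ .$$
By (1), this step raises $R$ by at least $(1-\kappa)r^i\,\mathbb E[(S^i(\mathbf w)-u^i)^+]$. Add the steps and use the identity $s-(1-\kappa)(s-u)^+=(1-\kappa)(s\wedge u)+\kappa s$. We obtain
$$R(\mathbf u)\le\sum_{i\notin I}r^i\,\mathbb E[S^i(\mathbf w)]+\sum_{i\in I}r^i\,\mathbb E\Big[(1-\kappa)\big(S^i(\mathbf w)\wedge u^i\big)+\kappa S^i(\mathbf w)\Big].$$
By (EC.1), each bracket is at most $(u^i\wedge D^i(\mathbf y))+\kappa S^i(\mathbf y)$. **Q.E.D.**

*Proof of Lemma 3.* Let $\mathbf e_t=(\mathbf x_t-\hat{\mathbf y}_t)^+$. Step 2 gives $(\mathbf y_t-\hat{\mathbf y}_t)^+=\mathbf e_t$. If $\lambda_t=1$, no product is below its target. If $\lambda_t<1$, then $|\mathbf y_t|=M\ge|\hat{\mathbf y}_t|$, so the total shortfall is at most $|\mathbf e_t|$. In both cases $|\mathbf y_t-\hat{\mathbf y}_t|\le2|\mathbf e_t|$.

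Put $d_t^i=D_t^i(M,\dots,M)$. Since $D_t^i(\mathbf y_t)\ge d^i_t$ and $y_t^i\le\hat y_t^i+e_t^i$, we have $x_{t+1}^i\le\hat y_t^i+(e_t^i-d_t^i)^+$. Both $e_t^i$ and $d_t^i$ lie in $[0,M]$, so $(e_t^i-d_t^i)^+\le e_t^i(1-d_t^i/M)$. Because $d_t^i$ is independent of $e_t^i$,
$$\mathbb E|\mathbf e_{t+1}|\le(1-l/M)\,\mathbb E|\mathbf e_t|+\mathbb E\big|(\hat{\mathbf y}_t-\hat{\mathbf y}_{t+1})^+\big| .$$
Unroll this recursion from $\mathbf e_1=\mathbf 0$ and sum the geometric series. **Q.E.D.**

## EC.3. The Lower Bound – Proofs of Lemmas 4–6

*Proof of Lemma 4.* Part (a) holds by construction and part (b) by Lemma 1. The single-product customers ensure that every product sells at least $l$ at full stock, which gives part (d).

For part (c), fix $\mathbf y\le\mathbf y'$ and condition on $H$. The *gain* in a tier is the sum of $(S^i(\mathbf y')-S^i(\mathbf y))^+$ over its products. We use three observations.

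- A tier-0 product sells $y^i\wedge1$ if it is active and $y^i\wedge l$ otherwise. Tier 0 therefore loses nothing, and its gain $g_0$ does not depend on $J$.
- Products in tiers above $J$ sell $y^i\wedge l$ and lose nothing.
- Let $1\le k<K$. For all $J>k$, the first two customers' lists have the same initial segments through tier $k$. Purchases from an initial segment do not depend on the rest of a list. So the gain in tier $k$ is the same number $g_k$ for all $J>k$.

Let $\tilde g_j$ be the gain in tier $j$ when $J=j$. The expected value of all gains is at least
$$g_0+\sum_{k=1}^{K-1}r_k\mathbb P(J>k)\,g_k+\sum_{j=1}^Kr_j\mathbb P(J=j)\,\tilde g_j .\tag{EC.2}$$

Nothing is lost when $J=0$. When $J=j\ge1$, tiers $0,\dots,j$ form a list market of their own. By Lemma 1, the units lost there are at most the units gained there, and each lost unit is worth at most $r_j$. The expected value of all losses is therefore at most
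$$\sum_{j=1}^Kr_j\mathbb P(J=j)\Big(g_0+\sum_{k=1}^{j-1}g_k+\tilde g_j\Big).\tag{EC.3}$$

By (6) and (7), the coefficients of $g_0,\dots,g_{K-1}$ in (EC.3) are at most $\kappa$ times those in (EC.2). If $\kappa\ge1$, the same is true of each $\tilde g_j$. If $\kappa<1$, then $K=1$ and tier 1 is a single product. That product cannot both gain and lose, so its loss is at most $g_0$ and the term $\tilde g_1$ can be dropped from (EC.3). Averaging over $H$ gives (1). **Q.E.D.**

*Proof of Lemma 5.* In the reference market, the first two customers act as one customer with quantity $m$ and list $L$. Fix $\mathbf y\in\Gamma$. The active products sell exactly $X=\sum_{i\in H}(y^i\wedge1)$ units.

Let $a_j$ be the merged customer's purchase from tier $j\ge1$ when $J=K$. It depends only on $\mathbf y$ and $H$, and $\sum_{j\ge1}a_j\le(m-X)^+$. For general $J$ she buys $a_j\mathbb 1\{J\ge j\}$ from tier $j$. The customers with quantity $l$ contribute at most $nlr_K=\delta m$. By (6),
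$$R_\emptyset(\mathbf y)\le\mathbb E\big[X+(m-X)^+\big]+\delta m=\mathbb E[X\vee m]+\delta m .$$
Now $\mathbb E[X]\le(\delta/K)M=(1+\delta)m$ and $\operatorname{Var}X\le\mathbb E[X]\le2m$. Hence $\mathbb E[X\vee m]\le(1+\delta)m+\sqrt{2m}\le(1+2\delta)m$, which proves the first bound.

In market $A$, stock one unit of every product in $A$ and $m$ units of the tier-$K$ product. This uses exactly $M$ units of space. The active products sell $(\delta/K)(Km/\delta)=m$ units in expectation. When $J=j\ge1$, the only stock on the first customer's list is the $m$ units in tier $j$, and she buys $(1-\delta)m$ of them. Thus $\max_\Gamma R_A\ge m+\mu(1-\delta)m$, and (6) gives the second bound. **Q.E.D.**

*Proof of Lemma 6.* Let $\mathbf z$ be the initial shelf stock. Let $\mathbf a$ be the vector bought by a single customer with quantity $m$ and list $L$. We claim that if $\mathbf a(A)\le\delta m$, then the first two customers of market $A$ together buy exactly $\mathbf a$. The remaining customers then behave identically in the two markets. Let $A'\subseteq A$ be the set of products deleted from the first customer's list.

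**Case 1: $\mathbf z(L)\ge m$.** The vector $\mathbf a$ consists of the first $m$ units along $L$, and at least $(1-\delta)m$ of them lie outside $A'$. So the first customer is filled, and her purchase $\mathbf a'$ satisfies $\mathbf a'\le\mathbf a$. The first $\delta m$ units that remain along $L$ are exactly $\mathbf a-\mathbf a'$, and the second customer buys them.

**Case 2: $\mathbf z(L)<m$.** Here $\mathbf a=\mathbf z$ on $L$, so $\mathbf z(A')\le\delta m$. The first customer leaves
$$\max\{\mathbf z(A'),\ \mathbf z(L)-(1-\delta)m\}\le\delta m$$
units on $L$, and the second customer buys all of them. This proves the claim.

The vector $\mathbf a$ does not depend on $A$. By the shelf limits, $\mathbf a(A)$ is a sum of independent $[0,1]$-valued variables, one per block, and its mean is at most $\delta m/4$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E[e^{\mathbf a(A)}]\le e^{\delta m/2}$. Markov's inequality gives $\mathbb P(\mathbf a(A)>\delta m)\le e^{-\delta m/2}$. **Q.E.D.**

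## EC.4. Fully Observed Demand Functions – Proof of Theorem 4

Let $\mathcal N$ be the set of points in $\Gamma$ whose coordinates are multiples of $M/(nT)$. It has $N\le(nT+1)^n$ elements. By Assumption 1(b), rounding $\mathbf y^*$ down to $\mathcal N$ lowers $\Pi$ by at most $\bar rM/T$.

Use the target $\mathbf 0$ in period 1, at a loss of at most $\bar rM$. In periods $2^k<t\le2^{k+1}$, use as target a maximizer over $\mathcal N$ of
$$2^{-k}\sum_{s\le2^k}\mathbf r\cdot\mathbf S_s(\mathbf y)-\mathbf h\cdot\mathbf y.$$
Order by Step 2 throughout.

By Hoeffding's maximal inequality, the expected largest estimation error over $\mathcal N$ is at most $\bar rM\sqrt{\ln(2N)/2^{k+1}}$. In expectation, the target is worse than the best point of $\mathcal N$ by at most twice this amount. Summing over $k$, the targets have total expected regret $O(\bar rM\sqrt{T\ln(2N)})$.

The target changes $O(\ln(2T))$ times, and each change contributes at most $M$ to the sum on the right side of Lemma 3. By that lemma and the Lipschitz bound in Theorem 1, implementing the targets costs a further $O((1+\kappa)\bar rM^2\ln(2T)/l)$. Divide by $T$. **Q.E.D.**

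## EC.5. Extensions – Proofs of Theorems 5 and 6

*Proof of Theorem 5.* Let $\boldsymbol\phi\ge\mathbf 0$ have support $P$ and largest entry $\bar\phi$. Call it *admissible* if $\phi^i+\sigma\bar\phi\le r^i$ for all $i\in P$. Fix an admissible $\boldsymbol\phi$ and vectors $\mathbf u,\mathbf y\in\Gamma$ supported on $P$.

Let $Q$ be the set of $i$ with $\mathbb E[S^i(\mathbf u)]>\mathbb E[u^i\wedge D^i(\mathbf y)]$. Setting $\mathbf u$ to zero outside $Q$ can only raise the sales of products in $Q$. Applying Lemma 2 with unit margins to this restricted vector gives
$$\sum_{i\in Q}\mathbb E\big[S^i(\mathbf u)-(u^i\wedge D^i(\mathbf y))\big]\le\sigma\,\mathbb E|\mathbf S(\mathbf y)| .$$
Together with (3) and admissibility, this yields
$$\begin{aligned}\mathbb E[\boldsymbol\phi\cdot\mathbf S(\mathbf u)]&\le\mathbb E[\boldsymbol\phi\cdot(\mathbf u\wedge\mathbf D(\mathbf y))]+\sigma\bar\phi\,\mathbb E|\mathbf S(\mathbf y)|\\&\le R(\mathbf y)+\sum_i\phi^i\,\mathbb P\big(S^i(\mathbf y)=y^i\big)(u^i-y^i).\end{aligned}$$
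By (5), DMA restricted to $P$ earns at least $\mathbb E[\boldsymbol\phi\cdot\mathbf S(\mathbf u)]-\mathbf h\cdot\mathbf u-\epsilon_T$ per period. This bound extends to every $\mathbf u\in\Gamma$, because restricting $\mathbf u$ to $P$ can only increase it.

Let $q=\sigma/(1+\sigma)$, let $k$ attain the minimum in $\Lambda$, and put $a=\rho q^k$. Define
$$\phi_0^i=\frac{r^i\wedge a}{1+\sigma a},\qquad \phi_j^i=\big((r^i\wedge\rho q^{j-1})-\rho q^j\big)^+\quad(1\le j\le k).$$
The vector $\boldsymbol\phi_0$ is admissible because $r^i\ge1$. The others are admissible because $\sigma(1-q)=q$. Telescoping gives $\mathbf r=(1+\sigma a)\boldsymbol\phi_0+\sum_{j=1}^k\boldsymbol\phi_j$.

Before period 1, choose $\boldsymbol\phi_0$ with probability $(1+\sigma a)/\Lambda$ and each other $\boldsymbol\phi_j$ with probability $1/\Lambda$. The chosen vector has mean $\mathbf r/\Lambda$, and the claim follows by averaging. **Q.E.D.**

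*Proof of Theorem 6.* We use the following theorem of Khot and Saket (2016). Under the stated complexity assumption, for any constants $\tau,\xi>0$, no polynomial-time algorithm that is given a constant $\beta>0$ and a bipartite graph on $(U,V)$ distinguishes these two cases:

- **Yes:** some $W\subseteq V$ with at least $\beta|V|$ vertices has at most $\xi|U|$ neighbors.
- **No:** every $W\subseteq V$ with at least $\tau\beta|V|$ vertices has at least $(1-\xi)|U|$ neighbors.

Let $1/\delta$ be a large fixed prime. Set $\tau=\xi=\delta^2$, $s=\lceil\beta|V|\rceil$, $m=\delta s$ and $M=s+m$. We may assume $\xi m\ge1$, since otherwise $s$ is bounded and enumeration decides the instance.

The products are the vertices of $V$ with degree at most $\xi|U|$, together with one *fallback* product. Label the vertex products by distinct vectors over the field with $1/\delta$ elements, in the least possible dimension. Let $H$ be the set of these products on which a uniformly random affine function vanishes. The events $\{i\in H\}$ have probability $\delta$ and are pairwise independent, and the sample space has polynomial size.

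Each vertex of $U$ is a customer with quantity $m/|U|$, who lists her neighbors in $H$ and then the fallback. After these customers, each product in $H$ receives a single-product customer with quantity 1, and the fallback receives one with quantity $\delta m$.

**Yes case.** All vertices of $W$ meet the degree bound. Stock one unit each of $s$ of them, and $m$ units of the fallback. The vertex products sell $\delta s=m$ units in expectation, and the fallback sells at least $(1-\xi)m$. So $\Pi^*\ge(2-\delta^2)m$.

**No case.** Fix $\mathbf y\in\Gamma$ and $H$, and set aside the last customer, who buys at most $\delta m$. Let $W$ be the set of products in $H$ that are still in stock after the customers from $U$.

If $W$ has fewer than $\tau\beta|V|\le\delta m$ elements, total sales are at most $(1+\delta)m$. Otherwise all but a fraction $\xi$ of $U$ have a neighbor in $W$ and never reach the fallback. Total sales are then at most $X+\xi m$, where
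$$X=\sum_{i\in H}(y^i\wedge2\xi m),$$
because the degree bound limits each vertex product's sales to $\xi m+1\le2\xi m$.

We have $\mathbb E[X]\le\delta M=(1+\delta)m$ and $\operatorname{Var}X\le2\xi m\,\mathbb E[X]\le4\delta^2m^2$. Therefore
$$\Pi(\mathbf y)\le\mathbb E\big[X\vee(1+\delta)m\big]+\xi m+\delta m\le(1+5\delta)m .$$

For small $\delta$, we have $(1/2+\varepsilon)(2-\delta^2)>1+5\delta$. Since $\Pi(\mathbf y)$ can be evaluated exactly in polynomial time, an algorithm as in the theorem would distinguish the two cases. **Q.E.D.**
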